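# Rapid mixing and approximate counting on the transportation polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a natural random walk by $2\times2$-pivots mixes in time $O((m+n)^5\log(m+n))$ on the vertices of every non-degenerate $m\times n$ transportation polytope. Its stationary distribution is explicit, but in general not uniform. We also give a fully polynomial randomized approximation scheme for a ♯P-hard weighted count of these vertices, and thereby for all double Hurwitz numbers of genus zero. For non-degenerate integer data, the $2\times2$-walk with the same weights mixes in time polynomial in the total supply. In particular, the uniform $2\times2$-walk mixes in polynomial time on the central transportation polytope for all coprime $m$ and $n$.

&nbsp;

An $m\times n$ transportation problem is given by positive supplies $r_1,\dots,r_m$ and positive demands $c_1,\dots,c_n$ with a common total $D$. These numbers are its *margins*. The *transportation polytope* consists of the matrices $X$ with

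$$\sum_{j=1}^n x_{ij}=r_i,\qquad \sum_{i=1}^m x_{ij}=c_j,\qquad x_{ij}\ge0 .$$

We take $m,n\ge2$ and write $N=m+n$. The problem is *non-degenerate* if no proper non-empty set of rows and columns has exactly as much supply as demand. A step along an edge of the polytope is a *pivot*. It is a *$2\times2$-pivot* if it changes only four entries.

The diameter of this polytope is well understood. Dyer and Frieze [9] gave a polynomial bound. Stougie [21] gave a cubic one, by following exchanges of neighbouring rows and columns in the North-West Corner rule with $2\times2$-pivots. A linear bound [3] and the Hirsch bound [2] followed.

Stougie also asked whether a random walk that uses only $2\times2$-pivots mixes rapidly. The aim was to approximate the number of vertices, which is ♯P-complete to compute (see [8, 21]). Much less is known about this. Cryan, Dyer, Müller and Stougie [5] showed that a walk using all edges converges to the uniform distribution in time $n^{O(m^2)}$, which is polynomial for fixed $m$. Pak [19] treated the walk on all edges of the Birkhoff polytope. We prove three results for non-degenerate problems in which both $m$ and $n$ are arbitrary.

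The first concerns the following walk. Choose a non-zero entry at random, then another one in its row and another one in its column, and pivot on the $2\times2$-submatrix that they span. Theorem 1 shows that the lazy version of this walk mixes in time $O(N^5\log N)$, whatever the margins. Its stationary distribution is

$$\pi(X)=\frac1{(N-2)!}\prod_v\,(d_v(X)-1)!\,,$$

where $v$ runs over the rows and columns and $d_v(X)$ is the number of non-zero entries in $v$.

The second result is about counting. Give a vertex $X$ the weight

$$W(X)=\prod_{(i,j):\,x_{ij}>0}r_ic_j ,$$

and let $Z$ be the total weight of the vertices. Computing $Z$ is ♯P-hard already for $m=2$. Theorem 2 gives a fully polynomial randomized approximation scheme (FPRAS) for $Z$, for integer margins written in binary. By a formula of Duchi, Poulalhon and Schaeffer [7], $Z$ is an explicit multiple of a double Hurwitz number of genus zero, and the scheme approximates all of these numbers.

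The third result, Theorem 3, is that for integer margins the Metropolis $2\times2$-walk with weights $W$ mixes in time polynomial in $D$. The weights are constant on the *central* polytope, which has $r_i=n$ and $c_j=m$. For coprime $m$ and $n$ this polytope is non-degenerate, and it has the largest number of vertices among all $m\times n$ transportation polytopes [1]. So on these polytopes the *uniform* $2\times2$-walk mixes rapidly. We obtain the uniform distribution and the unweighted count only for margins that are nearly central (Corollary 1).

We begin with some known facts. We call the rows and columns *nodes*, and put $w_v=r_i$ if $v$ is row $i$ and $w_v=-c_j$ if $v$ is column $j$. For a set $S$ of nodes, $w(S)=\sum_{v\in S}w_v$. Let $G(X)$ be the bipartite graph on the nodes whose edges are the non-zero entries of $X$. From now on the problem is non-degenerate unless we say otherwise.

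**Lemma 1** [13] *For every feasible $X$ the graph $G(X)$ is connected. The point $X$ is a vertex if and only if $G(X)$ is a tree, and this tree determines $X$. It lies in the relative interior of an edge if and only if $G(X)$ has $N$ edges. The ends of that edge are then found by shifting flow around the unique cycle of $G(X)$.*

A reversible walk $P$ with stationary distribution $p$ has Dirichlet form $\mathcal E(f)=\frac12\sum_{X,Y}p(X)P(X,Y)(f(X)-f(Y))^2$. Its *gap* is the largest $\gamma$ such that $\gamma\operatorname{Var}_pf\le\mathcal E(f)$ for all $f$. If $P$ has no negative eigenvalues, it is within variation distance $\varepsilon$ of $p$ after $\lceil\gamma^{-1}\ln(1/(\varepsilon\min p))\rceil$ steps from any start [16]. We bound gaps by comparison along paths [6], and by the next lemma. It is a special case of an argument of Kassabov [12]; see also [15, Theorem 1.6].

**Lemma 2** *Let $P_1,\dots,P_{q-1}$ be orthogonal projections of a Euclidean space. Suppose that $P_k$ and $P_l$ commute for $|k-l|\ge2$, and that no $P_kP_{k+1}P_k$ has an eigenvalue strictly between $\frac14$ and $1$. If $f$ is orthogonal to all their common fixed vectors, then $\|f\|^2\le\frac{q^2}4\sum_k\|f-P_kf\|^2$.*

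PROOF. Put $Q_k=I-P_k$. For $|k-l|\ge2$ we have $\langle Q_kf,Q_lf\rangle\ge0$. The space is an orthogonal sum of lines and planes that are invariant and irreducible under $P_k$ and $P_{k+1}$. In each plane the ranges of $Q_k$ and $Q_{k+1}$ are lines whose angle has cosine at most $\frac12$. Hence $\langle Q_kf,Q_{k+1}f\rangle\ge-\frac12\|Q_kf\|\|Q_{k+1}f\|$. For an eigenvector $f$ of $\sum Q_k$ with eigenvalue $\lambda>0$ this gives

$$\lambda^2\|f\|^2\ge\sum_k\|Q_kf\|^2-\sum_k\|Q_kf\|\|Q_{k+1}f\|\ge\Big(1-\cos\frac\pi q\Big)\lambda\|f\|^2 .$$

So $\lambda\ge4/q^2$. The kernel of $\sum Q_k$ consists of the common fixed vectors. □

The North-West Corner rule serves demands first-in first-out, and produces only caterpillar trees [21]. We use the last-in first-out rule instead, which produces every vertex.

Let $\sigma=(v_1,\dots,v_N)$ be an ordering of all the nodes, repeated periodically, and define the *heights* $h_p=w_{v_1}+\dots+w_{v_p}$. Think of a stack. A row $v_p$ puts its supply on top, where it occupies the levels between $h_{p-1}$ and $h_p$. A column takes its demand from the top. If $i=v_p$ is a row and $j=v_q$ is a column with $p<q<p+N$, the levels put on by $i$ and taken off by $j$ form an interval of length

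$$x_{ij}=\max\{0,\ \min(h_p,\dots,h_{q-1})-\max(h_{p-1},h_q)\}.\tag{1}$$

This defines a feasible solution $X(\sigma)$, which depends only on the cyclic order.

An *arrangement* consists of a vertex $X$, a non-zero entry called the *root*, and a cyclic order of the non-zero entries at each node. The *parent entry* of a node is the first entry on its way to the root in $G(X)$. For the two ends of the root it is the root itself. The count in the next lemma is due to Kochetkov [14], and a bijective proof was given by Lu and Song [17]. We include a proof of the form that we need.

**Lemma 3** *The solution $X(\sigma)$ is a vertex. Order the entries at each node by increasing level, and take as root the entry that contains the lowest levels. This gives a bijection between cyclic orders and arrangements, and the lowest entry at each node is its parent entry. Hence $X(\sigma)$ has distribution $\pi$ if $\sigma$ is uniformly random.*

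PROOF. We use induction on $N$, allowing $m=1$ or $n=1$. The heights within one period are distinct. So each cyclic order has exactly one *standard* rotation, with $h_1,\dots,h_{N-1}>0$. Let $h_t$ be the least of these heights. The levels between $0$ and $h_t$ go from $v_1$ to $v_N$, and nothing else passes from $\{v_1,\dots,v_t\}$ to $\{v_{t+1},\dots,v_N\}$.

Subtract $h_t$ from the supply of $v_1$ and from the demand of $v_N$. Each of the two parts is then a single exhausted node, or a standard ordering of a smaller non-degenerate problem. By induction the parts give arranged trees, rooted at the next entries of $v_1$ and $v_N$. Joining them by the root $(v_1,v_N)$ gives an arrangement.

Conversely, deleting the root of an arrangement leaves two such trees. They come from unique standard orderings, whose concatenation is the unique preimage. Finally, there are $(N-1)!$ cyclic orders, and $X$ has $(N-1)\prod_v(d_v(X)-1)!$ arrangements. □

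We now define the *basic walk*. With probability $\frac12$ it stays at $X$. Otherwise it chooses a non-zero entry $(i,j)$ uniformly, and stays if $d_i(X)=1$ or $d_j(X)=1$. If not, it chooses other non-zero entries $(i,j')$ and $(i',j)$ uniformly, and pivots on the zero entry $(i',j')$.

Let $e=XY$ be a $2\times2$-edge. The graph of its interior points has a 4-cycle $C$ and degrees $d_v$, say. Put

$$K_e=\prod_{v\in C}(d_v-2)!\prod_{v\notin C}(d_v-1)!\,.$$

The step from $X$ to $Y$ has probability $1/(2(N-1)(d_i-1)(d_j-1))$, and in $G(X)$ only $i'$ and $j'$ have lost a degree. Therefore

$$\pi(X)P(X,Y)=\frac{K_e}{2\,(N-1)!}.\tag{2}$$

This is symmetric in $X$ and $Y$, so the walk is reversible with respect to $\pi$.

**Lemma 4** *Let $f$ be a function on the vertices and $F(\sigma)=f(X(\sigma))$. Let $\sigma^k$ be $\sigma$ with positions $k$ and $k+1$ exchanged. For uniformly random $\sigma$, and with $\mathcal E$ the Dirichlet form of the basic walk,*

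$$\sum_{k=1}^{N-1}\mathbb E\,(F(\sigma)-F(\sigma^k))^2\le64N^2\,\mathcal E(f).$$

PROOF. An *exchange* is a cyclic order together with two consecutive nodes $u,v$ to be swapped. The left side is at most $1/(N-1)!$ times the sum, over all exchanges, of the squared change in $F$. We describe the case that $u$ is a row. Reversing the order and transposing the problem preserves (1), and gives the case that $u$ is a column.

We let $u$ pass $v$ gradually. For $0\le s\le1$ replace $u,v$ by $u^-,v,u^+$, where the rows $u^-$ and $u^+$ have supplies $(1-s)r_u$ and $sr_u$. Apply (1) to this *split problem* and add up the two rows. The result $X_s$ runs continuously from the vertex before the exchange to the vertex after it. Only the two heights on either side of $v$ depend on $s$. They do so linearly, and meet the other $N-1$ heights at most $2N-2$ times. So $X_s$ consists of fewer than $2N$ linear pieces.

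For all but finitely many $s$ the split problem is non-degenerate, and Lemma 3 gives it an arrangement. We find the path from $u^-$ to $u^+$ in its tree.

CASE 1. $v$ is a row. Let $j$ be the column that takes the levels on both sides of the boundary between $u^-$ and $v$. Let $j'$ do the same for $v$ and $u^+$. If $j=j'$, the path is $u^-,j,u^+$. Otherwise it is $u^-,j,v,j',u^+$. Then $(u^-,j)$ lies directly below $(v,j)$ at $j$, and $(v,j')$ lies directly below $(u^+,j')$ at $j'$. The lowest and highest entries of $v$ are $(v,j)$ and $(v,j')$. Moreover, $(u^-,j)$ is the highest entry of $u^-$ and $(u^+,j')$ is the lowest entry of $u^+$.

CASE 2. $v$ is a column. It takes the top levels of $u^-$. Let $g$ be the height after $v$. If $g$ is the least height, then $v$ also takes the lowest levels of $u^+$, and the path is $u^-,v,u^+$. Otherwise level $g$ is put on by a row $i$ before $v$ and taken off by a column $j$ after $u^+$. The levels just below $g$ go from $i$ to $j$. Those just above $g$ go from $i$ to $v$, and afterwards from $u^+$ to $j$. If $i=u^-$, the path is $u^-,j,u^+$. If not, $v$ takes all of $u^-$, so $u^-$ is a leaf and the path is $u^-,v,i,j,u^+$. Then $(i,j)$ lies directly below $(i,v)$ at $i$, and directly below $(u^+,j)$ at $j$. The lowest and highest entries of $v$ are $(i,v)$ and $(u^-,v)$.

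If the path has length 2, then $X_s$ is a vertex. If it has length 4, then $X_s$ lies inside a $2\times2$-edge. Hence the curve $X_s$ contains a path of at most $2N$ such edges between its ends.

We now count the exchanges whose path uses a given edge $e$. Fix an interior point $Y$ of $e$ that no exchange reaches at one of its exceptional values of $s$. Each exchange using $e$ gives an arrangement of a split problem whose entries are those of $Y$. By Lemma 3 this arrangement determines the exchange.

There are 4 choices for $u$ on the cycle $C$, 2 for the case, 2 for the direction of the path, and $N$ for the root. A node off $C$ has $(d-1)!$ cyclic orders, where $d$ is its degree. At the three nodes of $C$ other than $u$, a specified entry of $C$ directly follows the other in the cyclic order. This leaves $(d-2)!$ orders.

At $u$ there are also at most $(d_u-2)!$ possibilities. In Case 2 this is because $u^-$ is a leaf. In Case 1, list the entries of $u^-$ and then those of $u^+$ by increasing level. The two entries of $C$ are consecutive in the list, and the split falls between them. The list starts with the parent entry of $u^-$, which the root determines. Indeed, the parent entry of $u^+$ lies on $C$. So if the root lies in a branch that leaves $C$ at $u$, this branch belongs to $u^-$ and supplies its parent entry. Otherwise that entry is $(u^-,j)$.

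Thus at most $16NK_e$ exchanges use $e$. The lemma follows from the Cauchy–Schwarz inequality along the paths and from (2). □

**Theorem 1** *On every non-degenerate transportation polytope the basic walk has gap at least $1/(4N^4)$. From any vertex it is within variation distance $\varepsilon$ of $\pi$ after $\lceil4N^4(N\ln N+\ln(1/\varepsilon))\rceil$ steps.*

PROOF. Apply Lemma 2 to $P_kF(\sigma)=\frac12(F(\sigma)+F(\sigma^k))$. Two neighbouring exchanges generate the symmetric group on three elements, so the eigenvalues of $P_kP_{k+1}P_k$ lie in $\{0,\frac14,1\}$. By Lemmas 3 and 4,

$$\operatorname{Var}_\pi f=\operatorname{Var}F\le\frac{N^2}{16}\sum_k\mathbb E\,(F(\sigma)-F(\sigma^k))^2\le4N^4\mathcal E(f).$$

Finally, $\min\pi\ge1/(N-2)!$. □

We turn to the weighted count $Z$. Write $\Pi=\prod_ir_i\prod_jc_j$ and $M=N-2$.

Let $m=2$ and $r_1=r_2=D/2$, with integer demands and $D$ odd. A vertex is given by a split column $j$ and a set $S$ of other columns with $c(S)<D/2<c(S)+c_j$. Its weight is $\Pi(D/2)^{n-1}c_j$. The sum of $c_j$ over these pairs is half of $\Lambda(c)=\sum_{\epsilon\in\{\pm1\}^n}|\sum_j\epsilon_jc_j|$, a quantity known to be ♯P-hard [10]. The restriction to odd $D$ does not help, because for an integer vector $a$ the difference $\Lambda(4a,3)-\Lambda(4a,1)$ is four times the number of solutions of $\sum\epsilon_ja_j=0$. So computing $Z$ exactly is ♯P-hard.

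To approximate $Z$ we use neighbour exchanges on another set of objects. Take a tree whose leaves are the $N$ rows and columns and whose $M$ inner nodes have degree 3. An edge that separates a set $S$ of leaves with $w(S)>0$ from the others carries a flow $w(S)$ away from $S$. A *schedule* is such a tree with its inner nodes numbered $1,\dots,M$, so that every inner edge leads from a lower to a higher number. It describes how to turn the supplies into the demands by $M$ operations, each of which merges two lots or splits one.

The *weight* of a schedule is the product of the flows on its inner edges. Let $H(w)$ be the total weight and $\mu$ the distribution proportional to the weights. These definitions make sense whenever $N\ge3$, also for $m=1$ or $n=1$. For degenerate margins we define $H(w)$ by omitting the trees with a zero flow.

**Lemma 5** [4, Corollary 4.4], [7, Corollary 4] *For positive integer margins, $H(w)$ is the double Hurwitz number of genus zero. That is, it counts the covers of the sphere by itself with labelled ramification of orders $r_i$ over $0$ and $c_j$ over $\infty$, and simple branching over $M$ other given points. If the margins are non-degenerate, then*

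$$(N-2)!\,Z=D\,\Pi\,H(w).$$

Two schedules belong to the same *$k$-class* if they become equal when nodes $k$ and $k+1$ are given a common number and the edge between them, if there is one, is contracted. If the two nodes are not adjacent, the class has two members, which differ by an exchange of the numbers. If they are adjacent, it has three members, one for each way of pairing the four edges at the contracted node. The direction of the new edge then decides which end gets number $k$. Let $P_k$ be the conditional expectation, under $\mu$, given the $k$-class.

**Lemma 6** *For $N\ge4$ and every function $f$ on the schedules, $\operatorname{Var}_\mu f\le\frac{N^2}4\sum_{k=1}^{M-1}\|f-P_kf\|^2$.*

PROOF. We check the conditions of Lemma 2. A function fixed by all $P_k$ has the same value on all numberings of a tree, since the linear extensions of a partial order are connected by neighbour exchanges. For each inner edge, some numbering gives its ends consecutive numbers. So the function is also unchanged when an inner edge is contracted and expanded in another way. These moves connect all the trees [20], so the function is constant.

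For $|k-l|\ge2$ the choices at $k,k+1$ and at $l,l+1$ can be made independently, and the weight factorizes. Hence $P_k$ and $P_l$ commute.

Now give nodes $k,k+1,k+2$ a common number, contract the edges between them, and condition on the result. Let $f$ be constant on $k$-classes and $g$ on $(k+1)$-classes, both with conditional mean zero. It suffices to show that $\langle f,g\rangle\le\frac12\|f\|\|g\|$.

CASE 1. One of the three nodes is adjacent to neither of the others. Its position $p\in\{1,2,3\}$ among them is uniform, and independent of the state $\xi$ of the other two. We can write $f=f_0(p)+f_1(\xi)1_{p\ne3}$ and $g=g_0(p)+g_1(\xi)1_{p\ne1}$, where $f_1$ and $g_1$ have mean zero. Here $f_0$ is a multiple of $1_{p=3}-\frac13$ and $g_0$ is a multiple of $1_{p=1}-\frac13$. Both first terms are orthogonal to both second terms. The first terms have correlation $\pm\frac12$, and the second terms have correlation at most $\frac13/\frac23$. The bound follows.

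CASE 2. The three nodes form a path. The contracted node has five edges, with signed inflows $y_1,\dots,y_5$ that sum to zero. It can be expanded in 15 ways, one for each unordered pair $I,J$ of disjoint two-element sets of these edges. The expansion has an end node for $I$, an end node for $J$, and a middle node. Its weight is proportional to $|y_Iy_J|$, where $y_I=\sum_{a\in I}y_a\ne0$. The node of $I$ precedes the middle node exactly if $y_I>0$.

Consider the quadratic form $\Phi(f,g)=\mathbb E(4fg-f^2-g^2)$, for the moment without the condition on the means. If $y_I>0$, the schedules in which the node of $I$ comes first form a $(k+1)$-class; let $a_I$ be the value of $g$ on it. If $y_I<0$, those in which it comes last form a $k$-class; let $a_I$ be the value of $f$ on it.

If $y_I$ and $y_J$ have opposite signs, the expansion has one numbering. It contributes $|y_Iy_J|(4a_Ia_J-a_I^2-a_J^2)$. If they have the same sign, it has two numberings. These form a class on which $f$ or $g$ has some value $t$, and they contribute

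$$|y_Iy_J|\big(4t(a_I+a_J)-2t^2-a_I^2-a_J^2\big)\le|y_Iy_J|\big(4a_Ia_J+a_I^2+a_J^2\big).$$

The three sets $J$ disjoint from $I$ satisfy $\sum_Jy_J=-2y_I$. With $z_I=|y_I|a_I$ we find that $\Phi$ is at most a positive constant times

$$\sum_{\{I,J\}}\big(4|y_Iy_J|a_Ia_J+y_Iy_J(a_I^2+a_J^2)\big)=4\sum_{\{I,J\}}z_Iz_J-2\sum_Iz_I^2 .$$

The margins have disappeared from this expression. The disjoint pairs $\{I,J\}$ are the edges of the Petersen graph, which has the simple eigenvalue $3$ and otherwise only the eigenvalues $1$ and $-2$. So the right side has only one positive eigenvalue, and $\Phi$ is not positive definite on any plane.

If $f$ and $g$ had mean zero, norm 1 and $\langle f,g\rangle>\frac12$, then $\Phi$ would be positive definite on the plane spanned by $(f,g)$ and $(1,1)$. This proves the bound. □

**Theorem 2** *There is an FPRAS for $H(w)$, for arbitrary positive integer margins written in binary. Hence there is an FPRAS for the weighted number $Z$ of vertices of any non-degenerate transportation polytope with such margins.*

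PROOF. First let $w$ be non-degenerate. The walk that chooses $k$ uniformly and resamples the schedule within its $k$-class has no negative eigenvalues. By Lemma 6 its gap is at least $4/N^3$. There are at most $N^{2N}$ schedules, and all flows lie between $1$ and $D$. So we can sample from $\mu$ within variation distance $\delta$ in $O(N^3(N\log(ND)+\log(1/\delta)))$ steps. As a start we may merge all the rows and then split off the columns one by one.

We reduce counting to sampling in the manner of [11]. Let $N\ge4$. For leaves $u,v$, let $w^{uv}$ be obtained by replacing them by a single leaf with value $w_u+w_v$. This is again non-degenerate. Let $E_{uv}$ be the event that $u$ and $v$ have a common neighbour, numbered $1$ if $w_u+w_v>0$ and $M$ otherwise. Deleting the two leaves is a bijection from $E_{uv}$ to the schedules of $w^{uv}$, so

$$\mu(E_{uv})\,H(w)=|w_u+w_v|\,H(w^{uv}).$$

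Every schedule has two leaves $u,v$ with a common neighbour. Moving that neighbour to the front or to the back of the numbering gives a schedule in $E_{uv}$ of the same weight. For given $u,v$ this map is at most $M$ to one. Hence $\sum\mu(E_{uv})\ge1/M$, and some pair has $\mu(E_{uv})\ge2/N^3$.

With polynomially many samples we estimate all the $\mu(E_{uv})$ to within $\varepsilon/(10N^4)$, with failure probability at most $1/(4N)$. The largest estimate then has relative error at most $\varepsilon/(10N)$. We continue with the corresponding $w^{uv}$, keeping the original $N$ in these tolerances, until three leaves remain and $H=1$. This yields $H(w)$ within a factor $1\pm\varepsilon$ with probability at least $\frac34$.

If $w$ is degenerate, add a rational $\delta\in(0,1/N)$ to all $w_v$ but one, and subtract $(N-1)\delta$ from that one. The result is non-degenerate. Each flow changes by less than $N\delta$, so $H$ changes by at most $N^{2N+2}(D+1)^N\delta$. Since $H(w)\ge1$, a number $\delta$ with polynomially many bits makes the relative change negligible. As $H$ is homogeneous, we may rescale to integers. The statement about $Z$ follows from Lemma 5. □

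We now transfer Lemma 6 to a walk on the polytope itself. Let the margins be non-degenerate integers, and let $\nu=W/Z$. We write $a\lesssim b$ if $a\le D^{C}b$ for an absolute constant $C$. Note that $N\le2D$.

Let $A$ be the set of the $D$ units of supply, and $\alpha$ a permutation of $A$ whose cycles are the rows. Define $B$ and $\beta$ likewise for the columns. A *cover* is a sequence $\omega=(\varphi_0,\dots,\varphi_M)$ of bijections $A\to B$ such that

$$\varphi_{k-1}=\varphi_k\tau_k\ \text{ for transpositions }\tau_1,\dots,\tau_M,\qquad\varphi_0\alpha=\beta\varphi_M .$$

With $\rho_k=\tau_k\cdots\tau_1\alpha$, the last condition reads $\varphi_M\rho_M=\beta\varphi_M$. Let $\Omega$ be the set of covers, with the uniform distribution.

Each $\tau_k$ merges two cycles of $\rho_{k-1}$ or splits one. Form the graph whose leaves are the rows and columns, whose inner nodes are $1,\dots,M$, and which has one edge for each cycle, from its creation to its disappearance. Every component has as much supply as demand, so the graph is connected. It has $2N-2$ nodes and $2N-3$ edges. Hence it is a schedule, whose flows are the lengths of the cycles. With fewer transpositions the graph could not be connected, and therefore $\tau_k\ne\tau_{k+1}$.

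Let $L$ be an edge of this schedule, corresponding to a cycle $\gamma$ of $\rho_k$. The *twist* $t_L$ replaces $\tau_l$ by $\gamma\tau_l\gamma^{-1}$ for all $l>k$, and $\varphi_M$ by $\varphi_M\gamma^{-1}$. Any $k$ at which the cycle exists gives the same result. The twist preserves the schedule and has order at most $D$.

The *braid move* $\eta_k$ replaces $(\tau_k,\tau_{k+1})$ by $(\tau_k\tau_{k+1}\tau_k,\tau_k)$. It changes only $\varphi_k$, and preserves the $k$-class of the schedule. The *shift* replaces $\omega$ by $(\varphi_1,\dots,\varphi_M,\beta^{-1}\varphi_1\alpha)$. Braid moves and the shift are permutations of $\Omega$.

**Lemma 7** *The schedule of a random cover has distribution $\mu$, and $D|\Omega|=(N-2)!\,Z$. On the covers with a given schedule the twists commute and act transitively. Let $\theta_k$ twist the edges leaving node $k$ forwards and the edges entering it backwards. Then $\theta_k$ is a product of one shift and $M-1$ braid moves or their inverses.*

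PROOF. The count is that of [4]. Given the schedule, choose $\tau_1,\tau_2,\dots$ in turn, each time assigning the new cycles to edges. Cycles of lengths $a$ and $b$ can be merged in $ab$ ways. A cycle of length $a$ can be split into two prescribed labelled parts in $a$ ways. Finally there are $\prod c_j$ choices for $\varphi_M$. The product is $\Pi$ times the weight of the schedule. With Lemma 5 this proves the first statement.

Twisting the edges entering node $k$ changes the $k$-th choice into any other one, without affecting the earlier choices. Twisting the edges to the columns does the same for $\varphi_M$. This proves transitivity. If $\gamma$ and $\gamma'$ are cycles at times $k\le k'$, then twisting them in either order conjugates $\tau_l$ by $\gamma$ for $k<l\le k'$ and by $\gamma\gamma'$ for $l>k'$, and multiplies $\varphi_M$ by $(\gamma\gamma')^{-1}$. So the twists commute.

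To compute $\theta_k$, twist all cycles of $\rho_k$ forwards and then all cycles of $\rho_{k-1}$ backwards. Put $\tau^*=\rho_{k-1}^{-1}\tau_k\rho_{k-1}$. The effect is to replace $\tau_k$ by $\tau^*$, each later $\tau_l$ by $\tau^*\tau_l\tau^*$, and $\varphi_M$ by $\varphi_M\tau^*$.

The same effect is obtained as follows. The moves $\eta_{k-1},\dots,\eta_1$ bring a conjugate of $\tau_k$ to the front and leave the other transpositions unchanged. The shift takes it to the back, where it becomes $\tau^*$, and multiplies $\varphi_M$ by $\tau^*$. Then $\eta_{M-1}^{-1},\dots,\eta_k^{-1}$ return $\tau^*$ to position $k$, conjugating the transpositions that it passes. □

We get vertices from covers by the shortest path construction of [7]. The network $\Gamma(\omega)$ has arcs $(a,k)$ for $a\in A$ and $0\le k\le M$, where $(a,M)$ is identified with $(\alpha a,0)$. For $1\le k\le M$ it has a node for every orbit $O$ of $\tau_k$. This node is entered by the arcs $(a,k-1)$ and left by the arcs $(a,k)$ with $a\in O$. So there is one *double node* for each $k$, and there are $M$ more arcs than nodes. The arcs $(a,0)$ have length 1 and all other arcs have length 0. Every directed cycle has positive length.

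The *label* of $(a,k)$ is the entry formed by the row of $a$ and the column of $\varphi_k(a)$. The arcs labelled with row $i$ form a closed walk of length $r_i$. Those labelled with column $j$ form a closed walk of length $c_j$. By non-degeneracy the network is therefore strongly connected.

For a function $h$ on the nodes, the *slack* of an arc is its length plus $h(\text{tail})-h(\text{head})$. If no slack is negative, then adding up the slacks with each label gives a feasible solution.

Let $h_p$ be the distance from a node $p$, and call the resulting solution $X(\omega,p)$. The arcs without slack contain a spanning arborescence, so at most $M+1=N-1$ arcs have slack. By Lemma 1 exactly $N-1$ arcs have slack, their labels are distinct, and $X(\omega,p)$ is a vertex.

**Lemma 8** *Let $Q$ be a set of arcs of $\Gamma(\omega)$ that meets every directed cycle. Suppose that for each $k$ an arc $(a,k-1)\in Q$ entering the $k$-th double node has been chosen, and call the other arcs of $Q$ extra. List the pairs $(a,\varphi_k(a))$ for $(a,k)\in Q$ by increasing $k$, with the chosen arc last among those with the same $k$. Then the list determines $\omega$ and the extra arcs.*

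PROOF. Let the list be $(a_1,b_1),\dots,(a_q,b_q)$. Obtain $\psi_0,\dots,\psi_q$ from $\omega$ by repeating $\varphi_k$ once for each extra arc $(a,k)$. This only subdivides arcs of the network. Both for a repetition and for a transposition we have

$$\psi_{l-1}(a)=\begin{cases}b_l&\text{if }a=a_l,\\ \psi_l(a_l)&\text{if }a\ne a_l\text{ and }\psi_l(a)=b_l,\\ \psi_l(a)&\text{otherwise.}\end{cases}$$

Also $\psi_q(a)=\beta^{-1}\psi_0(\alpha a)$. These equations depend only on the list. They give the values on the listed arcs outright, and they compute the value on any other arc from the values on arcs leaving its head. The unlisted arcs contain no directed cycle, so this recursion terminates and the equations have only one solution. The solution shows both $\omega$ and the repetitions. □

Fix a function $f$ on the vertices. Put

$$F(\omega)=\min_pf(X(\omega,p)),\qquad R(\omega)=\max_pf(X(\omega,p))-F(\omega),$$

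$$\mathcal D(f)=\sum_{XY}\min\{\nu(X),\nu(Y)\}\,(f(X)-f(Y))^2,$$

where the sum is over all edges of the polytope. Let $\mathcal D_2(f)$ be the same sum over the $2\times2$-edges only. The first part of the next lemma is the non-degenerate case of the bijection in [7]. The second uses two sources with a delay, a device due to Miermont [18].

**Lemma 9** *Let $\omega\in\Omega$, $a\in A$ and $k\in\{0,\dots,M\}$ be uniformly random, and let $p$ be the head of $(a,k)$. Then $X(\omega,p)$ has distribution $\nu$. Moreover, $\|R\|^2\lesssim\mathcal D(f)$.*

PROOF. Let $Q$ be the set of arcs with slack for $h_p$. It consists of the arcs entering $p$ and one arc entering every other double node. Apply Lemma 8 with $(a,k)$ as the only extra arc. The list determines $(\omega,a,k)$. There are $(N-1)!\,W(X)$ lists whose labels are the edges of $G(X)$, so at most this many triples give $X$. By Lemma 7 there are $(N-1)!\,Z$ triples in all. Hence equality holds for every $X$.

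For the second statement, let $p$ and $p'$ attain the maximum and the minimum in the definition of $R(\omega)$. Consider the functions $\min(h_p,\,s+h_{p'})$ for $-D\le s\le D$. They have no negative slack, and every node other than $p$ and $p'$ is entered by an arc without slack. So at most $N$ arcs have slack, and the corresponding solutions lie on edges of the polytope. They run from $X(\omega,p')$ to $X(\omega,p)$, linearly between consecutive integers $s$. We obtain a path of at most $2D$ edges between these two vertices.

Suppose this path uses the edge $XY$. For some $s$ exactly $N$ arcs have slack, and their labels are the edges of $U=G(X)\cup G(Y)$. Then no node is entered by two arcs without slack. These $N$ arcs also meet every directed cycle, since the slacks around a cycle add up to its length. By Lemma 8 the number of covers whose path uses $XY$ is at most

$$N!\prod_{(i,j)\in U}r_ic_j\le N!\,D^2\min\{W(X),W(Y)\}.$$

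The Cauchy–Schwarz inequality and $D|\Omega|=(N-2)!\,Z$ give $\|R\|^2\le2N^2D^4\,\mathcal D(f)$. □

**Lemma 10** $\operatorname{Var}_\nu f\lesssim\|R\|^2$.

PROOF. Twisting an edge at a leaf only renames the units of one row or column, so it does not change $F$. The shift preserves the labelled network and changes the lengths by a potential difference. So it does not change $F$ either.

We claim that $\omega$ and $\eta_k\omega$ give a common vertex. Contract the arcs $(a,k)$, $a\in A$, which have length 0. Both networks become the same labelled network $\Gamma'$. If $\tau_k$ and $\tau_{k+1}$ are disjoint, the contraction only suppresses nodes with one entering and one leaving arc. Corresponding double nodes then give the same vertex.

If $\tau_k$ and $\tau_{k+1}$ overlap, $\Gamma'$ has a triple node. In either network take $p$ to be the $k$-th double node. From there, all three arcs leaving the triple node are reached at distance 0. The only contracted arc $(a,k)$ that can have slack is one whose $a$ is fixed by the $k$-th transposition, and it has the same label as $(a,k-1)$. So both networks give the solution of $\Gamma'$ for distances from the triple node. This proves the claim.

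It follows that $|F(\eta_k\omega)-F(\omega)|\le R(\omega)+R(\eta_k\omega)$. With Lemma 7 we get

$$\|F\circ\eta_k-F\|\le2\|R\|,\qquad\|F\circ\theta_k-F\|\le2N\|R\|.$$

Let $\bar F$ be the average of $F$ over the covers with the same schedule, and fix a schedule. For an inner edge $L$, the product of the $\theta_k$ over the nodes on the tail side of $L$ equals $t_L$, up to twists at leaves. So every element of the group of twists is a product of at most $N^2D$ maps $\theta_k$ and some twists at leaves. By transitivity, $\bar F$ is the average of $F\circ t$ over all $t$ in this group. Apply the triangle inequality on the covers with this schedule, square, and sum over the schedules. This gives

$$\|F-\bar F\|^2\lesssim\sum_k\|F\circ\theta_k-F\|^2\lesssim\|R\|^2,\qquad\text{and so}\qquad\|\bar F\circ\eta_k-\bar F\|^2\lesssim\|R\|^2 .$$

Next we show that every $k$-class contains a schedule $T_0$ with the following property. For each $T$ in the class, at least a fraction $1/D$ of the covers of $T$ are taken to covers of $T_0$ by at most two applications of $\eta_k$. In a class of two schedules $\eta_k$ simply exchanges them, so consider a class of three.

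Let $L$ be the edge from $k$ to $k+1$. Its cycle contains a unit moved by $\tau_k$ and a unit moved by $\tau_{k+1}$. Hence every orbit of $t_L$ contains a cover $\omega$ in which these two transpositions overlap. They then move three units in all, and the $k$-th transpositions of $\omega$, $\eta_k\omega$ and $\eta_k^2\omega$ are the three transpositions of these units. There are three possibilities.

- If three edges enter the contracted node, these transpositions merge three different pairs of cycles.
- If one edge enters it, they split off three different parts.
- If two edges enter it, one of the transpositions merges the two cycles.

In the first two situations all three schedules of the class occur, and any $T_0$ will do. In the last, take for $T_0$ the schedule that merges first.

This property gives $\|\bar F-P_k\bar F\|^2\le4D\|\bar F\circ\eta_k-\bar F\|^2$. Lemma 6 now yields $\operatorname{Var}\bar F\lesssim\|R\|^2$. Finally, $f(X(\omega,p))$ differs from $F(\omega)$ by at most $R(\omega)$, and $X(\omega,p)$ has distribution $\nu$ by Lemma 9. □

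**Lemma 11** $\mathcal D(f)\lesssim\mathcal D_2(f)$.

PROOF. Let $Y$ arise from $X$ by pivoting on $(i_1,j_q)$, and let $i_1,j_1,\dots,i_q,j_q$ be the path in $G(X)$ that this entry closes. The entries $(i_t,j_t)$ decrease. Let $(i_s,j_s)$ be the smallest, which is the one that vanishes.

For $a\le s\le b$, let $X_{ab}$ be the vertex obtained from $X$ by pivoting on $(i_a,j_b)$, with $X_{ss}=X$. Its tree is $G(X)$ with $(i_s,j_s)$ replaced by $(i_a,j_b)$. So $W(X_{ab})\ge W(X)/D^2$. The vertices $X_{ab}$ and $X_{a,b+1}$ differ by a pivot on the 4-cycle $i_a,j_b,i_{b+1},j_{b+1}$, and similarly for $X_{ab}$ and $X_{a-1,b}$. Hence fewer than $N$ such pivots lead from $X$ to $Y=X_{1q}$.

All vertices on this path equal $X$ or are adjacent to it, and a vertex has fewer than $mn$ neighbours. So a given $2\times2$-edge lies on at most $N^4$ of these paths. The Cauchy–Schwarz inequality completes the proof. □

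The *weighted $2\times2$-walk* chooses one of the $mn$ entries uniformly. If that entry is zero and gives a $2\times2$-pivot from $X$ to $Y$, the walk moves to $Y$ with probability $\frac12\min\{1,W(Y)/W(X)\}$. Otherwise it stays. The *uniform $2\times2$-walk* does the same with probability $\frac12$.

The weighted walk is reversible with respect to $\nu$ and has Dirichlet form $\mathcal D_2/(2mn)$. Since $\ln(1/\min\nu)=O(N\log D)$, Lemmas 9, 10 and 11 give our last theorem.

**Theorem 3** *There is an absolute constant $C$ such that, for all non-degenerate integer margins with total $D$, the weighted $2\times2$-walk has gap at least $D^{-C}$. Its mixing time is polynomial in $D$ and $\log(1/\varepsilon)$.*

**Corollary 1** *For non-degenerate integer margins put*

$$\kappa=\Big(\frac{\max r_i}{\min r_i}\Big)^{n-1}\Big(\frac{\max c_j}{\min c_j}\Big)^{m-1}.$$

*The uniform $2\times2$-walk has gap at least $\kappa^{-2}D^{-C}$. The number of vertices can be approximated within a factor $1\pm\varepsilon$ by a randomized algorithm in time polynomial in $D$, $\kappa$ and $1/\varepsilon$. In particular, for coprime $m$ and $n$ the uniform $2\times2$-walk on the central polytope mixes in time polynomial in $m+n$.*

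PROOF. In a spanning tree the numbers $d_v-1$ add up to $n-1$ over the rows and to $m-1$ over the columns. So any two weights $W(X)$ differ by a factor at most $\kappa$. Passing from $\nu$ to the uniform distribution therefore changes both the variance and the Dirichlet form by a factor at most $\kappa$. The number of vertices is $Z\cdot\mathbb E_\nu(1/W)$, and Theorems 2 and 3 let us estimate the two factors. The central polytope has $\kappa=1$ and $D=mn$. □

The bounds of Corollary 1 are polynomial in $N$ whenever $D$ is polynomial and the supplies, and likewise the demands, agree to within a factor $1+O(\log N/N)$. For arbitrary margins the distributions $\pi$ and $\nu$ can be very far from uniform, and our results give no approximation scheme for the unweighted number of vertices. A degenerate problem can be perturbed in the usual way. The statements about vertices then apply to the feasible bases of the perturbed problem.

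We have made no attempt to optimize the exponents. It would be interesting to know whether the gap in Theorem 3 can be bounded in terms of $m+n$ alone, as it is in Theorem 1 and Lemma 6. We also ask whether Lemma 6 extends to schedules with cycles, which count covers of positive genus.
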